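# Which public and private resource trade-offs can a quantum channel have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The private dynamic capacity region of a quantum channel records the rates at which the channel can exchange public communication, private communication, and secret key. We ask the inverse question: which sets occur as such regions? We show that a closed set is a limit of regions of finite-dimensional channels if and only if it is *admissible*, meaning that it is generated by a compact convex set obeying two elementary constraints. Every polyhedral admissible set is exactly the region of a finite-dimensional channel, which needs no regularization and can have arbitrarily small quantum capacity. Every admissible set is approximated arbitrarily well by channels with positive partial transpose, whose quantum capacity is zero. Some admissible sets are attained by no finite-dimensional channel. The constructions start from a channel whose private and classical capacities both equal any prescribed number in $(0,1]$. For a degradable channel, these two capacities can agree only at the logarithm of an integer.

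## 1 Introduction

Privacy and coherence have been studied together since the early days of quantum Shannon theory. Collins and Popescu compared public bits, private bits, and secret key with classical bits, qubits, and entanglement [1]. Devetak and Cai, Winter, and Yeung found the private capacity of a quantum channel [2,3]. Wilde and Hsieh then gave a regularized formula for the full trade-off among the three classical resources, the *private dynamic capacity region* [4]. They removed the regularization for entanglement-breaking, Hadamard, and erasure channels. Later work treated bosonic channels [5,6].

These examples are all degradable or antidegradable, so their privacy comes entirely from their ability to carry qubits. Privacy can also exist without that ability. Channels with positive partial transpose (PPT) have zero quantum capacity and can have positive private capacity [7,8], and the same is now known for some channels that are not PPT [9]. Positive private capacity can also survive arbitrarily heavy loss [10].

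Exact values are much rarer. Leung, Li, Smith, and Smolin built channels whose private and classical capacities equal $\log d$ and whose quantum capacity is at most one [11]. Both capacities equal one for the platypus channel [12] and for a family whose quantum capacity tends to zero [13]. Each of these channels carries a noiseless private symbol. We know of no earlier channel whose private and classical capacities were shown to agree at a value other than the logarithm of an integer.

Here we start from a set of rate triples and ask whether some channel has it as its region. We have not found this question in the literature. Its difficulty comes from the eavesdropper holding the entire environment. In a classical wiretap channel, one chooses the receiver's noise and the eavesdropper's noise separately. For a quantum channel the first determines the second, and any proposed answer must hold for inputs entangled across arbitrarily many uses.

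Our main result, the realization theorem, identifies the closure of the family of all regions. Only two constraints remain, and both are visible in the capacity formula. Polyhedral sets obeying them are attained exactly. The regions of PPT channels are dense in the whole family, so no approximate knowledge of the region can certify that a channel has positive quantum capacity.

Several ingredients come from earlier work. Hiding a bit with an announced random unitary on a shield is the idea of Ref. [11]. Bounding a regularized capacity by a second moment follows Refs. [14,15]. Our PPT component is a channel version of a state from Refs. [8,16]. The new step is an exact entropy bound. If a shielded bit is erased by a measurement in the conjugate basis, then a finite shield already removes every advantage of superposed or entangled inputs.

Section 2 fixes notation and Section 3 states the theorem. Section 4 proves that the constraints are necessary. Section 5 introduces the private erasure channel, which Sections 6 and 7 use for the exact and the PPT constructions. Section 8 compares the results with coherent communication, and we close with open questions.

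## 2 Definitions and notation

All systems are finite-dimensional, logarithms are base two, and $H_2$ is the binary entropy. A channel $\mathcal N$ has an isometric extension with Bob's output $B$ and Eve's output $E$. We write $C(\mathcal N)$, $C_P(\mathcal N)$, and $Q(\mathcal N)$ for its classical, private, and quantum capacities. The last is the regularized maximum of the coherent information $H(B)-H(E)$ [2], and post-processing cannot increase it. A channel is PPT if its composition with the transpose map $\mathsf T$ is completely positive. In that case $Q=0$.

A *flag* is a random variable that a channel draws independently of its input and gives to both Bob and Eve. When a channel performs a measurement, its isometric extension gives Eve a copy of the outcome.

An input ensemble $\omega=\{p(x,y),\rho_{x,y}\}$ defines a triple of public, private, and key rates,
$$
v(\omega)\equiv\big(I(X;B),\ I(Y;B|X),\ -I(Y;E|X)\big).
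$$
A negative rate means that the resource is consumed. Let
$$
L(R,P,S)\equiv(R+P,\ P+S,\ R+P+S),
$$
with components $L_1,L_2,L_3$. Write $v\preceq w$ if $Lv\le Lw$ entrywise. This says that $v$ can be reached from $w$ by the one-time pad, secret key distribution, and private-to-public transmission. For a set $\Gamma$, let $\downarrow\!\Gamma$ consist of all $v$ with $v\preceq w$ for some $w\in\Gamma$.

Theorem 1 of Ref. [4] identifies the private dynamic capacity region as
$$
\mathcal C(\mathcal N)=\overline{\bigcup_{n\ge1}\tfrac1n\,\mathcal C^{(1)}(\mathcal N^{\otimes n})},\qquad
\mathcal C^{(1)}(\mathcal N)\equiv\ \downarrow\!\{v(\omega)\}_\omega . \tag{1}
$$
It is convex by time-sharing. The suprema of $L_1$ and $L_2$ over it are $C(\mathcal N)$ and $C_P(\mathcal N)$. Distances and limits of regions refer to the Hausdorff distance for the norm $\|Lv\|_\infty$.

We need two continuity bounds. For $\delta\le1/2$, put $f(\delta,b)\equiv4\delta\log b+2H_2(\delta)$. The Alicki–Fannes inequality [17] says that $H(A|B)$ changes by at most $f(\delta,\dim A)$ when the state changes by at most $\delta$ in trace norm. Leung and Smith [18] proved that channels with output dimension $b$ and $\|\mathcal N-\mathcal M\|_\diamond\le\delta$ satisfy
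$$
\big|H(\mathcal N^{\otimes n}(\rho))-H(\mathcal M^{\otimes n}(\rho))\big|\le n f(\delta,b) \tag{2}
$$
for every $n$ and every input $\rho$.

## 3 The realization theorem

**Definition 1.** A set $K\subset\mathbb R^3$ is *admissible* if $K=\ \downarrow\!\Gamma$ for a nonempty compact convex set $\Gamma$ such that:

- **(A1)** every point of $\Gamma$ has the form $(r,p,-s)$ with $r\ge0$ and $p\ge s\ge0$;
- **(A2)** $\Gamma$ contains $(C,0,0)$, where $C\equiv\max_\Gamma(r+p)$.

It is *polyhedral* if $\Gamma$ can be chosen to be a polytope.

Condition (A1) says that a generating protocol uses no more key than the one-time pad would. Condition (A2) says that the largest total message rate is available publicly without key.

**Theorem 1 (Realization).**

**(a)** The region of every finite-dimensional channel is admissible. A nonempty closed set is a limit of such regions if and only if it is admissible.

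**(b)** For every polyhedral admissible set $K$ and every $\epsilon>0$, there is a finite-dimensional channel $\mathcal N$ with
$$
\mathcal C(\mathcal N)=\mathcal C^{(1)}(\mathcal N)=K,\qquad Q(\mathcal N)\le\epsilon .
$$

**(c)** For every admissible set $K$ and every $\epsilon>0$, there is a finite-dimensional PPT channel whose region is within distance $\epsilon$ of $K$.

**(d)** Some admissible sets are not the region of any finite-dimensional channel.

The theorem involves no rescaling of rates, so it covers channels that carry a small fraction of a bit per use. Section 4 proves necessity in (a), and sufficiency follows from (c). Sections 6 and 7 prove (b) and (c). The appendix proves (d).

## 4 Necessity of the constraints

Fix $\mathcal N$, and let $V$ be the set of triples $v(\omega)/n=(r,p,-s)$ over all blocklengths and ensembles. The supremum $C$ of $r+p$ over $V$ is finite. Merging $Y$ into $X$ shows that $(r+p,0,0)\in V$, so $(C,0,0)\in\mathcal C(\mathcal N)$.

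Let $\Gamma$ be the closed convex hull of $(C,0,0)$ and the points of $V$ with $p\ge s$. It is compact, obeys (A1) and (A2), and lies in $\mathcal C(\mathcal N)$. Every remaining point of $V$ has $s>p$, and so
$$
L(r,p,-s)=(r+p,\ p-s,\ r+p-s)\le(C,0,C)=L(C,0,0).
$$
Hence $V\subset\ \downarrow\!\Gamma$. Since $\downarrow\!\Gamma$ is closed, it equals $\mathcal C(\mathcal N)$.

Now suppose that admissible sets $\downarrow\!\Gamma_j$ converge to a closed set $K$. Their constants $C_j$ converge, so (A1) confines the $\Gamma_j$ to a bounded set. By Blaschke's selection theorem, a subsequence converges to a compact convex set $\Gamma$. This set inherits (A1) and (A2), and $K=\ \downarrow\!\Gamma$. ∎

This argument does not use the fact that Eve holds the whole environment. The set defined by (1) for any finite-dimensional wiretap channel, classical or quantum, is therefore admissible, and Theorem 1(c) applies to it.

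## 5 The private erasure channel

Let the input consist of a *key qubit* and a $d$-dimensional *shield* $F$. Draw a flag $U$, the product of a uniformly random fourth root of unity and an independent uniformly random Heisenberg–Weyl operator on $F$. Then
$$
\mathbb E\,U\otimes U=0,\qquad \mathbb E\,U\otimes U^\dagger=\mathrm{SWAP}/d,\qquad \mathbb E\,U\rho U^\dagger=\mathbb E\,U^\dagger\rho U=I/d \tag{3}
$$
for every state $\rho$. The channel $\mathcal H$ applies
$$
\Lambda_U\equiv|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes U,
$$
and gives the qubit to Bob and the shield to Eve. It is a variant of the channel in Ref. [11].

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices. For $1/d\le t\le1$, the *private erasure channel* $\mathcal E_t$ applies $\mathcal H$ and then draws a second flag. With probability $t$ the qubit is *transmitted* unchanged. Otherwise it is *erased*, meaning that it is measured in the $\sigma_1$ basis and Bob receives the resulting eigenstate.

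For $t=0$ we use a separate convention. The channel $\mathcal E_0$ replaces the output qubit of $\mathcal H$ by $I/2$, and we count that qubit as erased.

**Theorem 2.** For $1/d\le t\le1$,
$$
\mathcal C(\mathcal E_t)=\ \downarrow\!\{(0,t,0)\},\qquad C_P(\mathcal E_t)=C(\mathcal E_t)=t,\qquad Q(\mathcal E_t)\le\log(1+1/d).
$$

For example, $d=2$ and $t=1/2$ give a channel on two input qubits whose region is exactly that of half a private bit. The proof uses two lemmas.

**Lemma 1.** Let $t_1,\dots,t_n\in\{0\}\cup[1/d,1]$. For every input to $\mathcal E_{t_1}\otimes\cdots\otimes\mathcal E_{t_n}$, the output qubits $O$ satisfy
$$
H(O|\mathrm{flags})\ge\sum_i(1-t_i).
$$

*Proof.* Let $\rho$ be the input. For given flags, let $\tau$ be the state of $O$ and $e$ the number of erased qubits. Then
$$
\begin{aligned}
H(O|\mathrm{flags})-\sum_i(1-t_i)&=\mathbb E\,[H(\tau)-e]\\
&\ge-\log\mathbb E\,[2^e\operatorname{Tr}\tau^2]\\
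&=-\log\operatorname{Tr}\big[(\rho\otimes\rho)(M_1\otimes\cdots\otimes M_n)\big].
\end{aligned}
$$
The inequality uses $H(\tau)\ge-\log\operatorname{Tr}\tau^2$ and Jensen's inequality. The last equality uses the swap trick and the independence of the flags at different sites. The operator $M_i$ acts on two copies of input $i$. It is the flag average of the pulled-back swap of the two output qubits, with weight two on an erasure. It remains to show that $\|M_i\|\le1$.

If $t_i=0$, then $M_i=I$. Otherwise put $t=t_i$ and $\hat\sigma_j\equiv\Lambda_U^\dagger(\sigma_j\otimes I)\Lambda_U$. We have $\hat\sigma_3=\sigma_3\otimes I$ and
$$
\hat\sigma_1=|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger .
$$
The operator $\hat\sigma_2$ has the same form with $-iU$ in place of $U$. By (3),
$$
\mathbb E\,\hat\sigma_1\otimes\hat\sigma_1=\mathbb E\,\hat\sigma_2\otimes\hat\sigma_2=\Xi/d,\qquad
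\Xi\equiv\big(|01\rangle\langle10|+|10\rangle\langle01|\big)\otimes\mathrm{SWAP}.
$$
Let $\Pi$ project the two key qubits onto the span of $|00\rangle$ and $|11\rangle$. The swap of two qubits is $\frac12(I+\sum_j\sigma_j\otimes\sigma_j)$, and an erasure removes the terms $j=2,3$. Thus
$$
\begin{aligned}
M_i&=\frac t2\,\mathbb E\Big[I+\sum_{j=1}^3\hat\sigma_j\otimes\hat\sigma_j\Big]+(1-t)\,\mathbb E\big[I+\hat\sigma_1\otimes\hat\sigma_1\big]\\
&=t\,\Pi+(1-t)I+\Xi/d .
\end{aligned}
$$
Since $\Xi$ is Hermitian and $\Xi^2=I-\Pi$, the eigenvalues of $M_i$ are $1$ and $1-t\pm1/d$. They lie in $[-1,1]$ because $1/d\le t\le1$. ∎

**Lemma 2.** If $\Delta$ is a completely dephasing channel of any dimension, then
$$
Q(\Delta\otimes\mathcal H^{\otimes\ell})\le\ell\log(1+1/d).
$$

*Proof.* We adapt the overlap estimate of Ref. [11]. Bob and Eve both know the dephased symbols, so we may condition on them. It then suffices to bound the coherent information of $\mathcal H^{\otimes n}$ by $n\log(1+1/d)$ for every $n$.

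Let $q(w)$ be the distribution of the key qubits in the computational basis. For every value of the flags, Bob's qubits have diagonal $q$, so their entropy is at most $H(q)$. Eve's shields are in the state
$$
\tau=\sum_wq(w)\,U^w\rho_wU^{w\dagger},\qquad U^w\equiv\bigotimes_iU_i^{w_i},
$$
where the states $\rho_w$ do not depend on the flags.

By concavity, it suffices to bound $\mathbb E H(\tau)$ from below when each $\rho_w$ is a pure state $\psi_w$. Put $|e_w\rangle=U^w|\psi_w\rangle$. Averaging over the flags depolarizes the shields at the sites where $w$ and $w'$ differ. Hence
$$
\mathbb E|\langle e_w|e_{w'}\rangle|^2\le d^{-|w\oplus w'|},
$$
where $|\cdot|$ is the Hamming weight. Summing over the support of $q$,
$$
\begin{aligned}
H(q)-\mathbb E H(\tau)&\le\mathbb E\sum_wq(w)\log\frac{\langle e_w|\tau|e_w\rangle}{q(w)}\\
&\le\log\sum_{w,w'}q(w')\,d^{-|w\oplus w'|}\\
&\le n\log(1+1/d).
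\end{aligned}
$$
The first inequality uses $\langle e_w|\log\tau|e_w\rangle\le\log\langle e_w|\tau|e_w\rangle$. The second is Jensen's inequality with the overlap bound. The third extends the sum over $w$ to all strings. ∎

*Proof of Theorem 2.* The flags are independent of the input. Lemma 1 therefore bounds the Holevo information of $n$ uses by $n-n(1-t)=nt$. Every component of $Lv(\omega)$ is at most $I(XY;B)$, so the region lies in $\downarrow\!\{(0,t,0)\}$.

For the reverse inclusion, let $Y$ be a uniform bit and send $|y\rangle\langle y|\otimes I/d$. Bob obtains $y$ from a transmitted qubit and nothing from an erased one, so $I(Y;B)=t$. Eve's shield is maximally mixed for both values of $y$, and her copy of a $\sigma_1$ outcome is uniform and independent of the shield. Thus $I(Y;E)=0$. The bound on $Q$ follows from Lemma 2. ∎

## 6 Exact realization of polyhedral regions

We now prove Theorem 1(b). Any point of $\Gamma$ with $p=s$ lies in $\downarrow\!\{(C,0,0)\}$. We can therefore write
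$$
K=\ \downarrow\!\operatorname{conv}\{v_0,\dots,v_m\},\qquad v_k=(r_k,p_k,-s_k),
$$
where $v_0=(C,0,0)$, and $p_k>s_k$ and $r_k+p_k\le C$ for $k\ge1$.

Choose a positive integer $\ell\ge C$, and put
$$
\alpha_k\equiv s_k/\ell,\qquad\beta_k\equiv p_k/\ell .
$$
Choose $d$ so large that $\ell\log(1+1/d)\le\epsilon$ and $1/d\le\beta_k-\alpha_k$ for all $k\ge1$.

The input of $\mathcal N$ consists of a mode $k\in\{0,\dots,m\}$, a symbol $a\in\mathbb Z_{2^\ell}$, and $\ell$ *cells*. Each cell is a key qubit with a shield. The channel acts in three steps.

1. It measures $k$ and $a$. Bob receives the sum $D$ of $a$ and an independent noise variable, whose distribution is chosen to have entropy $\ell-r_k$.
2. It applies $\mathcal H$ to each cell $i$ and draws a flag $T_i$ uniformly from $[0,1)$. Only the position of $T_i$ relative to the finitely many thresholds $\alpha_0,\beta_0,\dots,\alpha_m,\beta_m$ is recorded, so this flag is finite.
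3. If $k\ge1$, qubit $i$ is *revealed* when $T_i<\alpha_k$, meaning that it is measured in the computational basis. It is transmitted when $\alpha_k\le T_i<\beta_k$ and erased when $T_i\ge\beta_k$. If $k=0$, every qubit is replaced by $I/2$ and counted as erased.

Bob's output consists of $D$, the qubits $O$, and the flags $T,U$. He is not told the mode, and the distribution of the flags does not depend on it. This prevents the choice of mode from adding to the classical capacity.

The channel is a post-processing of $\Delta\otimes\mathcal H^{\otimes\ell}$, so Lemma 2 gives $Q(\mathcal N)\le\epsilon$.

### 6.1 Achievability

Draw $k$ from any distribution $\lambda$, draw $a$ uniformly, and set $X=(k,a)$. Let $Y$ be a uniform $\ell$-bit string if $k\ge1$ and the zero string if $k=0$. Put $|y_i\rangle\langle y_i|\otimes I/d$ into cell $i$.

Given $X$, Bob learns exactly the bits in the revealed and transmitted cells. Eve learns exactly those in the revealed cells, as in the proof of Theorem 2. Thus
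$$
I(X;B)\ge\sum_k\lambda_kr_k,\qquad I(Y;B|X)=\sum_k\lambda_kp_k,\qquad I(Y;E|X)=\sum_k\lambda_ks_k .
$$
This proves $K\subset\mathcal C^{(1)}(\mathcal N)$. For later use, note that all of Bob's output states for these ensembles are diagonal in the computational basis.

### 6.2 Converse

Take any ensemble $\omega$ for $n$ uses, and let $J$ list the measured modes and symbols. Given $J$, each of the $n\ell$ cells inherits thresholds $\alpha_i,\beta_i$ from the mode of its channel use. Let $\bar r$ and $\bar p$ be the expected sums of $r_k$ and $p_k$ over the $n$ uses. The expected number of erased qubits is $n\ell-\bar p$.

Let $W$ be the string that would result from measuring all the input key qubits in the computational basis. Let $Z_i=W_i$ if cell $i$ is revealed, and let $Z_i$ be blank otherwise. Define $Z'_i$ in the same way for transmitted cells. A computational-basis measurement commutes with $\Lambda_U$, so $Z$ is distributed as the actual record of the revealed cells. The variables $X,Y,J,W$ are jointly independent of the flags.

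We first establish two bounds on the entropy of Bob's qubits:
$$
H(O|XYJTU)\ge H(Z|XYJT)+n\ell-\bar p, \tag{4}
$$
$$
H(O|XJTU)\le H(Z|XJT)+H(Z'|ZXJT)+n\ell-\bar p. \tag{5}
$$

For (4), fix $x,y,j$. The revealed qubits are classical and contribute $H(Z|T)$. Condition on the set of revealed cells, on their flags, and on their outcomes. The other cells then have a joint input state that is independent of their own flags. They act as independent channels $\mathcal E_{t_i}$ with
$$
t_i=\frac{\beta_i-\alpha_i}{1-\alpha_i}\in\{0\}\cup[1/d,1].
$$
By Lemma 1, their conditional entropy is at least the sum of $1-t_i$ over the unrevealed cells. The mean of this sum is $\sum_i(1-\alpha_i)(1-t_i)=\sum_i(1-\beta_i)$. Averaging over $x,y,j$ gives (4).

For (5), use subadditivity to allow one bit for each erased qubit. Then dephase the transmitted qubits. This cannot lower the entropy, and it leaves the classical variables $Z,Z'$.

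The three mutual informations now obey
$$
\begin{aligned}
I(XY;B)&\le2n\ell-H(DO|XYJTU)\\
&\le\bar r+\bar p-H(Z|XYJT),\\[1mm]
I(Y;B|X)&\le I(Y;J|X)+I(Y;O|XJTU)\\
&\le I(Y;J|X)+I(Y;Z|XJT)+H(Z'|ZXJT),\\[1mm]
I(Y;E|X)&\ge I(Y;J|X)+I(Y;Z|XJT).
\end{aligned}
$$
The first inequality holds because the flags are independent of $XY$, the system $DO$ has dimension $2^{2n\ell}$, and conditioning on $J$ cannot raise entropy. The second uses (4) and the fact that, given $J$, the variable $D$ is independent noise of expected entropy $n\ell-\bar r$. The third gives $J$ to Bob and uses the same independence. The fourth subtracts (4) from (5). The last holds because Eve can measure her registers to learn $J$, $T$, and $Z$.

Combining these bounds gives
$$
Lv(\omega)\le\Big(\bar r+\bar p,\ \ H(Z'|ZXJT),\ \ \bar r+\bar p-H(Z|XJT)\Big). \tag{6}
$$

Only classical entropies remain. Fix $x,j$ and put $\theta_i\equiv H(W_i|Z_{<i}T_{<i})\in[0,1]$. The flags $T_i,T_{i+1},\dots$ are independent of $(W,Z_{<i},T_{<i})$. The chain rule and subadditivity therefore give
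$$
H(Z|T)=\sum_i\alpha_i\theta_i,\qquad
H(Z'|ZT)\le\sum_iH(Z'_i|Z_{<i}T)=\sum_i(\beta_i-\alpha_i)\theta_i .
$$
Suppose that a channel use has mode $k$, and let $\theta$ be the average of $\theta_i$ over its $\ell$ cells. Its contribution to the resulting upper bound on (6) is
$$
\big(r_k+p_k,\ \theta(p_k-s_k),\ r_k+p_k-\theta s_k\big)\le L\big(\theta v_k+(1-\theta)v_0\big),
$$
where we used $r_k+p_k\le C$. Averaging over the uses and over $x,j$ shows that $v(\omega)/n\in K$. Since $K$ is closed, $\mathcal C(\mathcal N)\subset K$. This proves Theorem 1(b). ∎

**Example 1.** The public–private trade-off and the key-assisted private trade-off do not together determine the region. Apply Theorem 1(b) to
$$
K_1=\ \downarrow\!\operatorname{conv}\{(3,0,0),(1,2,-1)\},\qquad
K_2=\ \downarrow\!\operatorname{conv}\{(3,0,0),(0,3,-2),(1,1,0)\}.
$$
The images of the generators under $L$ are $(3,0,3),(3,1,2)$ for $K_1$ and $(3,0,3),(3,1,1),(2,1,2)$ for $K_2$. Generators satisfy $L_2\le L_3\le L_1$. The slice $S=0$ thus depends only on the undominated values of $(L_2,L_3)$, and the slice $R=0$ only on those of $(L_1,L_2)$. Both slices agree for the two channels. However, $L_1+2L_2+L_3$ is at most $6$ on $K_2$ and equals $7$ at $(1,2,-1)$.

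## 7 Approximate realization by PPT channels

We prove Theorem 1(c) by passing Bob's output through PPT channels that carry a bit almost privately. These channels need large shields, and we must show that Alice cannot use the shields to enlarge the region. We use the observation of Ref. [16] that a PPT state holding a nearly perfect key bit can have a nearly separable partial transpose.

Let the input and the output each consist of a qubit and a shield of dimension $g$, and put $\zeta=\exp(2\pi\sqrt{-1}/g)$. Define a channel $\mathcal P$ by the isometry
$$
|0,i\rangle\mapsto\frac1{\sqrt g}\sum_j|0,j\rangle^B|i,j\rangle^E,\qquad
|1,i\rangle\mapsto\frac1{\sqrt g}\sum_j\zeta^{ij}|1,j\rangle^B|j,i\rangle^E .
$$
Let $\mathcal F$ measure $(c,i)$ and output $|1-c,i\rangle$. Set
$$
\mathcal G\equiv(1-\eta)\mathcal P+\eta\mathcal F,\qquad\eta\equiv\frac1{1+\sqrt g}.
$$
Finally, let $\mathcal G_0$ dephase the qubit and replace the shield by $I/g$. The next lemma is the channel form of the calculation in Refs. [8,16].

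**Lemma 3.** The map $\mathsf T\circ\mathcal G$ is a channel, and $\|\mathsf T\circ\mathcal G-\mathcal G_0\|_\diamond\le2\eta$.

*Proof.* The channel $\mathcal P$ agrees with $\mathcal G_0$ on the blocks that are diagonal in the qubit. On the other blocks it is determined by
$$
\mathcal P(|0,i\rangle\langle1,j|)=g^{-1}\zeta^{-ij}\,|0,j\rangle\langle1,i| .
$$
Since $(1-\eta)/g=\eta/\sqrt g$, we obtain $\mathsf T\circ\mathcal G=(1-\eta)\mathcal G_0+\eta\mathcal S$. Here $\mathcal S$ multiplies its input entrywise by
$$
\begin{pmatrix}I&u\\u^\dagger&I\end{pmatrix},\qquad u_{ij}=\zeta^{-ij}/\sqrt g,
$$
and then flips the qubit. This matrix has unit diagonal, and it is positive semidefinite because $u$ is unitary. Thus $\mathcal S$ is a channel, and both claims follow. ∎

*Proof of Theorem 1(c).* A finite net of $\Gamma$, together with $(C,0,0)$, generates a polyhedral admissible set as close to $K$ as we wish. We may therefore assume that $K$ is polyhedral.

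Fix the channel $\mathcal N$ of Section 6, and embed its output in $b$ qubits so that basis states map to basis states. Give Alice $b$ further shields of dimension $g$, and define
$$
\mathcal N_g\equiv\mathcal G^{\otimes b}\circ(\mathcal N\otimes\mathrm{id}).
$$
This channel is PPT by Lemma 3. We show that its region tends to $K$ as $g\to\infty$ with $b$ fixed.

For the outer bound, take $g\ge9$ and any ensemble $\omega$ for $\mathcal N_g^{\otimes n}$. Let $\omega_0$ be its marginal on the inputs of $\mathcal N^{\otimes n}$. Transposing the whole output preserves its spectrum. Bob's entropies are therefore unchanged if all $bn$ copies of $\mathcal G$ are replaced by $\mathsf T\circ\mathcal G$. By Lemma 3 and (2), replacing these by $\mathcal G_0$ changes each output entropy by at most $bn\,f(2\eta,2g)$.

After this replacement, Bob holds a dephased output of $\mathcal N^{\otimes n}$ and independent noise. Eve's system for $\mathcal N_g$ contains her system for $\mathcal N$. Data processing on both sides gives
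$$
\tfrac1nLv(\omega)\le\tfrac1nLv(\omega_0)+2b\,f(2\eta,2g)\,(1,1,1).
$$
The error is $O(b\log g/\sqrt g)$, uniformly in $n$ and $\omega$.

For the inner bound, use the ensembles of Section 6.1 for the points $v_0,\dots,v_m$, with every new shield maximally mixed. First replace $\mathcal G$ by $\mathcal P$. Bob's states under $\mathcal N$ are diagonal, so he receives them intact together with independent noise. The complementary channel satisfies
$$
\mathcal P^c(|c\rangle\langle c'|\otimes I/g)=\delta_{cc'}\,I/g^2,
$$
so Eve also gains only independent noise. The triples $v(\omega)$ are unchanged.

Now let $V_{\mathcal P}$ and $V_{\mathcal F}$ be isometric extensions whose environments lie in orthogonal subspaces. Then $\sqrt{1-\eta}\,V_{\mathcal P}+\sqrt\eta\,V_{\mathcal F}$ extends $\mathcal G$ and is within $\sqrt{2\eta}$ of $V_{\mathcal P}$ in operator norm. Restoring $\mathcal G$ thus changes the state on $XYBE$ by at most $2b\sqrt{2\eta}$ in trace norm.

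The alphabets of $X$ and $Y$ do not depend on $g$. The Alicki–Fannes inequality, applied to $H(X|B)$, $H(Y|XB)$, and $H(Y|XE)$, shows that the triples converge to $v_0,\dots,v_m$. Since $\mathcal C(\mathcal N_g)$ is convex and closed downward under $\preceq$, this gives the inner bound. ∎

**Corollary 1.** For all $t>0$ and $\epsilon>0$, some finite-dimensional PPT channel satisfies
$$
t-\epsilon\le C_P\le C\le t+\epsilon .
$$

*Proof.* Apply Theorem 1(c) to $\downarrow\!\operatorname{conv}\{(t,0,0),(0,t,0)\}$. ∎

## 8 Comparison with coherent communication

Theorem 2 shows that the private information of a channel can equal its Holevo information $\chi$ at any value in $(0,1]$. The corresponding statement for coherent information is false. This is another point at which the Collins–Popescu analogy fails.

**Lemma 4.** If the maximum coherent information of $\mathcal N$ equals $\chi(\mathcal N)$, then their common value is the logarithm of an integer. In particular, a degradable channel can have $C_P=C$ only at such a value.

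*Proof.* Let $\rho$ maximize the coherent information. Every decomposition of $\rho$ into pure states indexed by $Y$ satisfies
$$
\chi(\mathcal N)=H(B)-H(E)=I(Y;B)-I(Y;E)\le\chi(\mathcal N)-I(Y;E).
$$
Thus $I(Y;E)=0$. Every unit vector in the support of $\rho$ occurs with positive weight in some decomposition, so the complementary channel is constant on that support. By the Knill–Laflamme conditions [19], the support is a perfectly correctable code. Therefore
$$
\log\operatorname{rank}\rho\le\chi(\mathcal N)=H(B)-H(E)\le H(\rho)\le\log\operatorname{rank}\rho .
$$
For a degradable channel, $C_P$ equals the maximum coherent information [20], which is at most $\chi\le C$. The second claim follows. ∎

## 9 Conclusion

The admissible sets form exactly the closure of the family of private dynamic capacity regions. Giving Eve the entire environment imposes no further constraint that is stable under small perturbations, and neither does requiring the channel to be PPT. Polyhedral admissible sets are attained exactly, by channels whose regions need no regularization.

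Three questions remain open. First, our exact constructions have arbitrarily small quantum capacity, but we have not shown that it vanishes, and our PPT constructions are approximate. We do not know whether a channel can satisfy $Q=0$ and $C_P=C>0$ exactly. Second, we have not classified the non-polyhedral sets that are attained exactly. Third, one can pose the same inverse problem for classical communication, quantum communication, and entanglement. Lemma 4 suggests that its answer may depend on the absolute size of the rates.

## Appendix: Proof of Theorem 1(d)

The proof compares covering numbers. Let $\mathcal R_m$ be the family of regions of channels whose input, output, and environment have dimension at most $m$. Each such channel comes from an isometry $\mathbb C^a\to\mathbb C^m\otimes\mathbb C^m$ with $a\le m$. For each $a$ and each $\delta\le1/4$, these isometries have an operator-norm $\delta$-net of size at most $(3/\delta)^{2m^3}$.

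If two isometries are within $\delta$, then both their channels and their complementary channels are within $2\delta$ in diamond norm. Each component of $Lv(\omega)$ is a signed sum of at most four averaged output entropies. By (2), the two regions are within $4f(2\delta,m)=O_m(\sqrt\delta)$ of each other. For fixed $m$, the family $\mathcal R_m$ is thus covered by a number of balls of radius $\gamma$ that is polynomial in $1/\gamma$.

For $x\in[0,1]$, put $w(x)\equiv(2-x-x^2,\ x,\ 0)$. Given a binary sequence $\xi=(\xi_1,\xi_2,\dots)$, let $\Gamma_\xi$ be the closed convex hull of $w(0)$ and the points $w(1/j)$ with $\xi_j=1$. Then $K_\xi\equiv\ \downarrow\!\Gamma_\xi$ is admissible with $C=2$.

The functional $\phi_j\equiv L_3+(2/j)L_2$ is monotone under $\preceq$, has Lipschitz constant at most $3$, and satisfies
$$
\phi_j(w(x))=2+j^{-2}-(x-1/j)^2 .
$$
Its supremum over $K_\xi$ is $2+j^{-2}$ if $\xi_j=1$. If $\xi_j=0$, the supremum is smaller by at least $(j+1)^{-4}$. Hence two sequences that differ among their first $N$ digits give sets at distance at least $\frac13(N+1)^{-4}$.

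Draw $\xi$ by independent fair coin tosses. All sets $K_\xi$ in a ball of radius $\frac17(N+1)^{-4}$ share their first $N$ digits. The event $K_\xi\in\mathcal R_m$ is therefore contained in an event of probability at most $\mathrm{poly}(N)\,2^{-N}$. Letting $N\to\infty$ shows that it is a null event. Taking the union over $m$, almost every $K_\xi$ is the region of no finite-dimensional channel. ∎
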